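# Dimension-free error bounds for the patch marginals of diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard guarantees for denoising diffusion models require the score error, summed over all coordinates, to be small. They also require a number of steps that grows with the ambient or intrinsic dimension. They therefore say nothing about a fixed network run on larger and larger images. We prove that the relative entropy error of each patch is controlled by the excess training loss *per coordinate* and the number of steps, with no dependence on the size of the image. The data need only have bounded second moments. The network needs only a bounded output and a finite receptive field, and it may be discontinuous. On a $D$-dimensional lattice with receptive radius $r$, the per-coordinate error is amplified by a factor of order $r^{D(D+1)}$, and we show that this exponent is optimal. The loss may be measured on crops of a fixed size, which gives a guarantee for generating images larger than those seen in training. We also treat networks with global attention, and the exact score of every subcritical Ising ferromagnet.

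## 1. Introduction

A denoising diffusion probabilistic model (DDPM) generates a sample by repeated calls to a learned denoiser. Let $X$ be a random vector indexed by a set $V$ of $n$ coordinates, normalized so that $\mathbb E X_i^2\le 1$ for every $i$. For an independent Brownian motion $W$, put
$$Y_t=tX+W_t,\qquad m(t,y)=\mathbb E[X\mid Y_t=y].$$
Fix a terminal signal-to-noise ratio $T\ge2$, let $\Lambda=\log(1+T)$, and fix an integer $N\ge\Lambda$. We use the geometric grid $t_k=e^{k\Lambda/N}-1$, whose steps are
$$h_k=t_{k+1}-t_k=\kappa(1+t_k),\qquad \kappa=e^{\Lambda/N}-1\le 2\Lambda/N .$$
Given estimates $f_k$ of $m(t_k,\cdot)$, the sampler is
$$\widehat Y_{k+1}=\widehat Y_k+h_kf_k(\widehat Y_k)+\sqrt{h_k}\,Z_k,\qquad \widehat Y_0=0, \tag{1.1}$$
with independent standard Gaussian vectors $Z_k$. Up to a rescaling of the state, this is the ancestral sampler of [11] started from pure noise; see [21].

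We compare the law $\widehat\pi$ of $\widehat Y_N/T$ with the law $\pi$ of $Y_T/T$, which is the data perturbed by noise of variance $1/T$. The excess denoising loss at coordinate $i$ is
$$\varepsilon_i^2=\sum_{k<N}h_k\,\mathbb E\big|f_{k,i}(Y_{t_k})-m_i(t_k,Y_{t_k})\big|^2,\qquad \varepsilon=\max_i\varepsilon_i. \tag{1.2}$$
Write $H$ for relative entropy. The benchmark guarantee for general data [2, 4] has the form
$$H(\pi\,|\,\widehat\pi)\lesssim\sum_{i\in V}\varepsilon_i^2+\frac{n\Lambda^2}{N}. \tag{1.3}$$

Both terms are extensive. The factor $n$ can be replaced by an intrinsic dimension or an entropy [1, 22], but for textures and physical fields these are also proportional to $n$. Meanwhile, a convolutional denoiser can be trained on small crops and run on an arbitrarily large canvas with an unchanged schedule. In that regime $\widehat\pi$ is typically almost singular with respect to $\pi$. The most one can ask is that each patch have nearly the right law.

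Xi [23] recently posed the question of when patch marginals stay accurate uniformly in the system size, and gave a conditional answer. His theorem concerns the continuous-time process and assumes a quasi-locality estimate for the exact reverse semigroup. Its bound is in terms of the score error *along the generated trajectories*. Training controls the error on noised data instead, and one cannot pass between the two by a change of measure when the laws are almost singular. This leaves open whether a small training loss per coordinate, together with a number of steps independent of $n$, makes every patch accurate.

We answer this question as follows.

1. It does, for every data distribution and every bounded local network. No smoothness, log-concavity or mixing is needed, and the loss may be measured on crops.
2. We determine the worst-case amplification of the per-coordinate error as a function of the receptive radius, up to logarithms.
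3. We extend the bound to nonlocal denoisers, including smooth networks with softmax attention.

The proofs follow the relative entropy between the true and generated *paths* on each set of coordinates. Only the learned denoiser couples different sets, which is why we need no structural assumption on the data.

### 1.1. Main results for local denoisers

For $u\subset V$, write $y_u$ for a subvector and $\pi^u$ for a marginal. Throughout, the denoisers have the form
$$f_{k,i}(y)=g_{k,i}(y_i)+\frac{F_{k,i}(y)}{\sqrt{1+t_k}}, \tag{1.4}$$
where $g_{k,i}$ is measurable with at most linear growth, and $F_{k,i}$ is bounded and measurable. With $g_{k,i}(y_i)=y_i/(1+t_k)$ this is the preconditioning of Karras et al. [14], and $F_k$ is the raw output of the network.

Equip $V$ with a metric $\operatorname{dist}$. Let $\mathcal N_s(u)$ be the set of points within distance $s$ of $u$, and let $v_r=\max_i|\mathcal N_r(i)|$. The assumption of this subsection is the following, for some $r,B>0$.

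**(A)** Each $F_{k,i}$ depends only on the coordinates in $\mathcal N_r(i)$, and $|F_{k,i}|\le B$.

**Theorem 1.1.** *Assume (A), and put $L=11\,r\,v_rB^2\Lambda$. Then, for every $u\subset V$,*
$$H(\pi^u\,|\,\widehat\pi^u)\le 2\,|\mathcal N_L(u)|\Big(\varepsilon^2+\frac{4\Lambda^2}{N}\Big).$$
*In particular, if $V\subset\mathbb Z^D$ carries the sup metric and $u$ lies in a cube of side $\ell$, then*
$$H(\pi^u\,|\,\widehat\pi^u)\le 2\big(\ell+22\,r(2r+1)^DB^2\Lambda\big)^D\Big(\varepsilon^2+\frac{4\Lambda^2}{N}\Big). \tag{1.5}$$

It is essential that $L$ does not depend on $N$. An output coordinate is a function of the noise within distance $rN$, so restricting (1.3) to that region would cost a factor $(rN)^D$. The resulting bound would not improve with more steps.

The bound on $F$ costs little. Suppose the $X_i$ are 1-subgaussian, and use the preconditioning above. For the best denoiser of radius $r$, the output $F_{k,i}$ is a conditional expectation of $(X_i-W_{t_k,i})/\sqrt{1+t_k}$, so it is also 1-subgaussian. Clipping it at level $B$ increases $\varepsilon_i^2$ by at most $8\Lambda e^{-B^2/2}$.

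The loss (1.2) compares the network with a denoiser that sees the whole image. Our second result replaces this by the loss that is minimized when one trains on a crop $U\subset V$. For $i$ with $\mathcal N_r(i)\subset U$, define $\varepsilon_{U,i}$ as in (1.2), with $m_i$ replaced by
$$m_i^U(t,y_U)=\mathbb E[X_i\mid Y_{t,U}=y_U].$$
Let $\varepsilon_U$ be the maximum over these $i$. It depends on the data only through the law of $X_U$, and $\varepsilon_U\le\varepsilon$ by Jensen's inequality.

**Theorem 1.2.** *Assume (A) and $g_{k,i}(y_i)=y_i/(1+t_k)$, and define $L$ as in Theorem 1.1. If $s\ge0$ and $\mathcal N_{L+r(s+1)}(u)\subset U$, then*
$$H(\pi^u\,|\,\widehat\pi^u)\le 2\,|\mathcal N_L(u)|\Big(\varepsilon_U^2+\frac{4\Lambda^2}{N}\Big)+2(1+B)^2\Lambda\,|u|\,e^{-s}.$$

For a stationary field and a translation-equivariant network, all translates of $U$ have the same loss. The excess loss at a single training size then controls every interior patch of a canvas of any size. We do not assert that this loss is small for every field, since that depends on whether the radius $r$ is adequate for the data.

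The prefactor in (1.5) has order $r^{D(D+1)}$, much more than the volume $r^D$ of a receptive field. This exponent cannot be lowered.

**Theorem 1.3.** *Fix $D\ge1$, $T=3$ and $B=2$. There are $c,C>0$, depending only on $D$, with the following property. For every large integer $r$, with $N=r^{D(D+1)}$ and $X=0$, there are a cube $V\subset\mathbb Z^D$ and denoisers satisfying (A) such that*
$$\varepsilon^2+\frac{4\Lambda^2}{N}\le C\,\frac{(\log r)^{D+1}}{r^{D(D+1)}},\qquad\text{while}\qquad H(\pi^{\{i\}}\,|\,\widehat\pi^{\{i\}})\ge c\quad\text{for every }i\in V.$$

The data in this example are deterministic. Some restriction on the denoiser is therefore necessary even for the simplest targets.

### 1.2. Main results for nonlocal denoisers

For a general denoiser of the form (1.4), choose any decomposition into bounded measurable functions,
$$F_{k,i}(y)=\sum_{w\subset V}F_{k,i,w}(y_w),\qquad a_{k,i,w}=\sup|F_{k,i,w}|,\qquad A_{k,i}=\sum_wa_{k,i,w}.$$
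Define nonnegative $V\times V$ matrices and weights by
$$K_k(i,j)=A_{k,i}\sum_{w\ni j}a_{k,i,w},\qquad \Gamma=e^{2\kappa K_{N-1}}\cdots e^{2\kappa K_0},\qquad \omega_j(u)=\min\Big\{1,\sum_{i\in u}\Gamma(i,j)\Big\}. \tag{1.6}$$

**Theorem 1.4.** *For every such decomposition and every $u\subset V$,*
$$H(\pi^u\,|\,\widehat\pi^u)\le\sum_{j\in V}\omega_j(u)\Big(\varepsilon_j^2+\frac{4\Lambda^2}{N}\Big).$$

We give two applications in which each output depends on all the inputs. For the first, define the norm
$$\|F\|_*=\inf\Big\{\sum_{w\subset V}(1+|w|)\sup|F_w|\ :\ F(y)=\sum_wF_w(y_w)\Big\}.$$

By a *smooth network* of width $d$ and weight bound $b$ we mean the following. Each site $i$ starts with a state $z_i^{(0)}(y)\in[-b,b]^d$, which is a measurable function of at most $b$ coordinates of $y$. A clipped or normalized patch embedding is an example. The states then pass through finitely many layers
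$$z_i^{(l+1)}=\varphi_l\Big(z_i^{(l)},\ \sum_{j}P_l(i,j)\,\psi_l\big(z_i^{(l)},z_j^{(l)},\theta_l(i,j)\big)\Big). \tag{1.7}$$
Here $\varphi_l,\psi_l$ are fixed $C^\infty$ maps into $\mathbb R^d$, $\theta_l(i,j)\in[-b,b]^d$, and $\sum_j|P_l(i,j)|\le b$. The output $F_{k,i}$ is a component of the last state at site $i$. The objects $z^{(0)},P_l,\theta_l$ may depend arbitrarily on $k$ and $n$.

The form (1.7) includes convolutions, smooth activations, global average pooling, and normalization with a positive regularizer. It also includes softmax attention: take $P_l(i,j)=1/n$, let $\psi_l$ return the summands of the numerator and denominator, and let $\varphi_l$ divide. The denominator is bounded below, so the division extends to a smooth map.

**Theorem 1.5.** *If $\|F_{k,i}\|_*\le R$ for all $k,i$, then for every $u\subset V$,*
$$H(\pi^u\,|\,\widehat\pi^u)\le(1+T)^{R^2}\,|u|\Big(\varepsilon^2+\frac{4\Lambda^2}{N}\Big).$$
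*For a smooth network the hypothesis holds with $R$ depending only on $b$, $d$ and the maps $(\varphi_l,\psi_l)$, and not on $n$ or $N$.*

The second application is to an exact score.

**Theorem 1.6.** *Let $D\ge2$. Let $X$ follow the nearest-neighbor ferromagnetic Ising model on a finite set $V\subset\mathbb Z^D$, with any external field and inverse temperature $\beta<\beta_c(D)$. Take $f_k=m(t_k,\cdot)$. If $u$ lies in a cube of side $\ell$, then*
$$H(\pi^u\,|\,\widehat\pi^u)\le C(\beta,D)\,(\ell+T\Lambda)^D\,\frac{\Lambda^2}{N}.$$

The signs of $Y_{T,u}$ differ from $X_u$ with probability at most $|u|e^{-T/2}$. By Pinsker's inequality, rounding the output therefore reproduces the law of $X_u$ to total variation error $\delta$ in $\ell^D\delta^{-2}\operatorname{polylog}(\ell/\delta)$ steps, whatever the size of $V$.

All our results concern the stochastic sampler (1.1). We do not know whether the rate $1/N$ is optimal under these hypotheses, and the constant in Theorem 1.5 is far too large to be of numerical use.

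### 1.3. Related literature and methods

Besides [23], the closest work is that of Gottwald, Liu, Marzouk, Reich and Tong [10]. For smooth, strongly log-concave Markov random fields, they show that the error of the best local approximation to the score decays exponentially in $r$. They also prove sample complexity bounds and dimension-independent estimates for low-dimensional marginals. Their error analysis is set in continuous time. Our theorems apply to the discrete sampler and to arbitrary data, and a polynomial loss in $r$ is harmless against such exponential decay.

Local denoisers also appear in the study of generalization [13]. For the full distribution, Li and Yan [18] improve the dependence on $N$ implied by (1.3), obtaining a total variation rate $\widetilde O(n/N)$.

For Langevin-type algorithms, marginal errors that are nearly independent of the dimension were discovered by Chen, Cheng, Niles-Weed and Weare [5, 6]. Lacker and Zhou [17] proved relative entropy bounds of this kind, assuming a log-Sobolev inequality, a Lipschitz gradient and conditional transport inequalities for the target.

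Several of our tools are known.

- Comparing path entropies of marginals through the chain rule and a conditional Pinsker or transport inequality is due to Lacker [15].
- Reading the resulting inequalities as the generator of a set-valued Markov chain is due to Lacker, Yeung and Zhou [16].
- The Cauchy–Schwarz step over subsets in Lemma 2.3, and the form of the generator it produces, are taken from [17, Section 4].
- Lemma 2.4 is the martingale argument of [2, 9], applied to one coordinate.
- The exponential weights in Lemma 3.1 are familiar from Lieb–Robinson bounds [19], and Lemma 4.1 uses the Poisson estimator of an exponential [3].

### 1.4. Entropy per coordinate versus marginal entropy

Dividing (1.3) by $n$ gives a dimension-free bound on $n^{-1}H(\pi\,|\,\widehat\pi)$. This normalization is used, for example, in the study of finite-window masked diffusions [12]. If $\widehat\pi$ were a product measure, it would bound the entropy of an average marginal.

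In general it does not control any marginal. In the example of Theorem 1.3, Lemma 2.2 gives $n^{-1}H(\pi\,|\,\widehat\pi)\le\varepsilon^2/2\to0$, although every coordinate has the wrong law.

### 1.5. Organization of the paper

Section 2 proves a comparison inequality on path space and deduces Theorem 1.4. Section 3 contains the proofs of Theorems 1.1 and 1.2, and Section 4 those of Theorems 1.5 and 1.6. The example for Theorem 1.3 is constructed in Section 5.

## 2. Common steps of the proofs

We work on the space of continuous paths $y:[0,T]\to\mathbb R^V$ with $y_0=0$. Let $\mathcal F_t^u$ be generated by the coordinates in $u$ up to time $t$.

Call a law $P$ *admissible* if it is equivalent to Wiener measure and $y_t-\int_0^tb_s^P\,ds$ is a $P$-Brownian motion, for a progressively measurable drift satisfying $\mathbb E_P\int_0^T|b^P_s|^2ds<\infty$.

Let $Q$ be the law with drift
$$b_t^Q=f_k(y_{t_k}),\qquad t\in[t_k,t_{k+1}).$$
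Under $Q$, the sequence $(y_{t_k})$ is the sampler (1.1). This law is admissible: the $f_k$ have linear growth, and the density of $Q$ is the positive function
$$\exp\sum_k\Big(f_k(y_{t_k})\cdot(y_{t_{k+1}}-y_{t_k})-\tfrac12h_k|f_k(y_{t_k})|^2\Big).$$

For an admissible $P$, let $H_t(u)$ be the relative entropy of $P$ with respect to $Q$ on $\mathcal F_t^u$. Put
$$e_i(t)=\mathbb E_P\big|b^P_{t,i}-b^Q_{t,i}\big|^2,\qquad\delta_i=\int_0^Te_i(t)\,dt<\infty .$$

**Proposition 2.1.** *For every admissible $P$ and every $u\subset V$,*
$$H_T(u)\le\sum_j\omega_j(u)\,\delta_j .$$

### 2.1. The differential inequality

We begin with a standard identity; see [20, Chapter 7] and [15].

**Lemma 2.2.** *For all $u$ and $t$,*
$$H_t(u)=\frac12\int_0^t\sum_{i\in u}\mathbb E_P\Big|\mathbb E_P[b^P_{s,i}\mid\mathcal F_s^u]-\mathbb E_Q[b^Q_{s,i}\mid\mathcal F_s^u]\Big|^2ds<\infty.$$

*Proof.* Let $\bar b^P$ and $\bar b^Q$ be progressively measurable versions of the two $\mathbb R^u$-valued conditional expectations. By the innovations theorem, $I_t=y_{t,u}-\int_0^t\bar b^P_s\,ds$ is an $\mathcal F^u$-Brownian motion under $P$. The analogous statement holds under $Q$.

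The density of $P$ on $\mathcal F_t^u$ with respect to Wiener measure is a positive martingale in a Brownian filtration. It is therefore a stochastic exponential, and Girsanov's theorem identifies its integrand as $\bar b^P$. The same applies to $Q$. Hence
$$\log\frac{dP}{dQ}\Big|_{\mathcal F_t^u}=\int_0^t(\bar b_s^P-\bar b_s^Q)\cdot dI_s+\frac12\int_0^t|\bar b^P_s-\bar b^Q_s|^2ds,$$
and the last integral is almost surely finite.

Stop when that integral reaches a given level, take expectations, and let the level tend to infinity. Relative entropy is continuous along increasing $\sigma$-fields, so this proves the identity. Finally, $H_t(u)\le H_T(V)=\frac12\sum_i\delta_i<\infty$. ∎

For a function $\phi$ on the subsets of $V$, define
$$\mathcal L_k\phi(u)=2\sum_{i\in u}A_{k,i}\sum_wa_{k,i,w}\big(\phi(u\cup w)-\phi(u)\big).$$

**Lemma 2.3.** *For every $u$ and almost every $t\in[t_k,t_{k+1})$,*
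$$\frac{d}{dt}H_t(u)\le\sum_{i\in u}e_i(t)+\frac{\mathcal L_kH_t(u)}{1+t_k}.$$

*Proof.* In Lemma 2.2, add and subtract $\mathbb E_P[b^Q_{t,i}\mid\mathcal F_t^u]$. The inequality $\frac12(x+x')^2\le x^2+x'^2$ and Jensen's inequality give
$$\frac d{dt}H_t(u)\le\sum_{i\in u}e_i(t)+\sum_{i\in u}\mathbb E_P\Big|\mathbb E_P[b^Q_{t,i}\mid\mathcal F_t^u]-\mathbb E_Q[b^Q_{t,i}\mid\mathcal F_t^u]\Big|^2. \tag{2.1}$$

Fix $i\in u$. The term $g_{k,i}(y_{t_k,i})$ is $\mathcal F_t^u$-measurable, so it cancels from the last difference. What remains is $(1+t_k)^{-1/2}\sum_w\Delta_w$, where
$$\Delta_w=\mathbb E_P\big[F_{k,i,w}(y_{t_k,w})\mid\mathcal F_t^u\big]-\mathbb E_Q\big[F_{k,i,w}(y_{t_k,w})\mid\mathcal F_t^u\big].$$
The integrand here is $\mathcal F_t^{u\cup w}$-measurable and bounded by $a_{k,i,w}$.

Apply Pinsker's inequality to the two conditional laws of the path on $u\cup w$, given the path on $u$, both up to time $t$. Averaging under $P$ and using the chain rule for relative entropy gives
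$$\mathbb E_P\Delta_w^2\le2a_{k,i,w}^2\big(H_t(u\cup w)-H_t(u)\big).$$
By Cauchy–Schwarz, omitting the sets with $a_{k,i,w}=0$,
$$\mathbb E_P\Big(\sum_w\Delta_w\Big)^2\le A_{k,i}\sum_w\frac{\mathbb E_P\Delta_w^2}{a_{k,i,w}}\le2A_{k,i}\sum_wa_{k,i,w}\big(H_t(u\cup w)-H_t(u)\big).$$
Substituting this into (2.1) proves the lemma. ∎

### 2.2. Proof of Proposition 2.1

The operator $\mathcal L_k$ generates a Markov chain on the subsets of $V$ whose state can only grow. Thus $e^{s\mathcal L_k}$ preserves pointwise inequalities and fixes constants. Moreover, for $\chi_j(u)=\mathbf 1\{j\in u\}$, the function $e^{s\mathcal L_k}\chi_j$ is nondecreasing in $s$.

Differentiate $\exp\big(\frac{t_{k+1}-t}{1+t_k}\mathcal L_k\big)H_t$ in $t$, apply Lemma 2.3, and integrate over $[t_k,t_{k+1}]$. Since $h_k/(1+t_k)=\kappa$, we obtain
$$H_{t_{k+1}}\le e^{\kappa\mathcal L_k}\Big(H_{t_k}+\sum_j\chi_j\int_{t_k}^{t_{k+1}}e_j(t)\,dt\Big).$$
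We have $H_0=0$ and $\chi_j\le e^{\kappa\mathcal L_{k-1}}\cdots e^{\kappa\mathcal L_0}\chi_j$. Iteration therefore gives
$$H_T\le\sum_j\delta_j\;e^{\kappa\mathcal L_{N-1}}\cdots e^{\kappa\mathcal L_0}\chi_j. \tag{2.2}$$
The coefficient of $\delta_j$ is at most $1$.

For a second bound on this coefficient, let $\phi[x](u)=\sum_{i\in u}x_i$ for $x\in[0,\infty)^V$. Since $\phi[x](u\cup w)-\phi[x](u)\le\sum_{j\in w}x_j$, the definition of $K_k$ gives
$$\mathcal L_k\phi[x]\le\phi[2K_kx].$$
Consequently $s\mapsto e^{s\mathcal L_k}\phi[e^{2(\kappa-s)K_k}x]$ is nonincreasing on $[0,\kappa]$, and so $e^{\kappa\mathcal L_k}\phi[x]\le\phi[e^{2\kappa K_k}x]$.

Now $\chi_j=\phi[x]$ when $x$ is the $j$th basis vector. Applying the last inequality for $k=0,\dots,N-1$ shows that the coefficient of $\delta_j$ in (2.2), evaluated at $u$, is at most $\sum_{i\in u}\Gamma(i,j)$. ∎

### 2.3. The discretization term

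Take $P$ to be the law of $(Y_t)_{t\le T}$. Its density with respect to Wiener measure is $\mathbb E\exp(X\cdot y_T-T|X|^2/2)>0$. By Bayes' formula, the conditional law of $X$ given the path up to time $t$ depends only on $Y_t$. Hence $P$ is admissible, with drift $b_t^P=m(t,y_t)$.

**Lemma 2.4.** *For this choice of $P$, we have $\delta_i\le\varepsilon_i^2+4\Lambda^2/N$.*

*Proof.* Put $\mu(t)=\mathbb E|X_i-m_i(t,Y_t)|^2$. Comparison with a linear estimator gives
$$\mu(t)\le\mathbb E\Big|X_i-\frac{Y_{t,i}}{1+t}\Big|^2=\frac{\mathbb EX_i^2+t}{(1+t)^2}\le\frac1{1+t}. \tag{2.3}$$
The process $m_i(t,Y_t)$ is a square-integrable martingale, and $\mu$ is nonincreasing. By orthogonality of martingale increments, for $t\in[t_k,t_{k+1})$,
$$e_i(t)=\mathbb E\big|m_i(t_k,Y_{t_k})-f_{k,i}(Y_{t_k})\big|^2+\mu(t_k)-\mu(t).$$
Summation by parts and (2.3) now give
$$\begin{aligned}\delta_i-\varepsilon_i^2&\le\kappa\sum_{k<N}(1+t_k)\big(\mu(t_k)-\mu(t_{k+1})\big)\\&\le\kappa\Big(\mu(0)+\sum_{k=1}^{N-1}\frac{t_k-t_{k-1}}{1+t_k}\Big)\le\kappa(1+\Lambda).\end{aligned}$$
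The claim follows from $\kappa\le2\Lambda/N$ and $\Lambda\ge1$. ∎

*Proof of Theorem 1.4.* The data processing inequality gives $H(\pi^u\,|\,\widehat\pi^u)\le H_T(u)$. Apply Proposition 2.1 and Lemma 2.4. ∎

## 3. Proofs in the local case

### 3.1. Summing the weights

**Lemma 3.1.** *Let $\rho$ be a pseudometric on $V$, and suppose that $\sum_jK_k(i,j)e^{\rho(i,j)}\le M$ for all $k,i$. Then*
$$\sum_j\omega_j(u)\,e^{\rho(u,j)}\le|u|\,e^{4M\Lambda}.$$
*In particular, the indices with $\rho(u,j)\ge4M\Lambda+s$ have total weight at most $|u|e^{-s}$.*

*Proof.* By the triangle inequality, the matrix norm $\|K\|=\max_i\sum_j|K(i,j)|e^{\rho(i,j)}$ is submultiplicative, and the identity has norm $1$. Therefore $\|\Gamma\|\le e^{2\kappa NM}\le e^{4M\Lambda}$. Sum over the rows $i\in u$ and use $\rho(u,j)\le\rho(i,j)$. ∎

### 3.2. Proof of Theorem 1.1

Use the decomposition with the single set $w=\mathcal N_r(i)$, so that $K_k(i,j)\le B^2\,\mathbf 1\{j\in\mathcal N_r(i)\}$. Lemma 3.1 applies with $\rho=\operatorname{dist}/r$ and $M=eB^2v_r$. Since $4e<11$, we have $L/r\ge4M\Lambda$. Hence, for $s\ge0$,
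$$\sum_{j\notin\mathcal N_{L+rs}(u)}\omega_j(u)\le|u|e^{-s}. \tag{3.1}$$
Taking $s=0$ and using $\omega_j\le1$ gives
$$\sum_j\omega_j(u)\le|\mathcal N_L(u)|+|u|\le2|\mathcal N_L(u)|. \tag{3.2}$$
The result now follows from Theorem 1.4. In the lattice case, $v_r\le(2r+1)^D$ and $|\mathcal N_L(u)|\le(\ell+2L)^D$. ∎

### 3.3. Proof of Theorem 1.2

We apply Proposition 2.1 to a hybrid process. On $U$, let it equal $tX_U+W_{t,U}$. Outside $U$, let it follow the drift $b^Q$, evaluated on the whole hybrid state and driven by the remaining coordinates of $W$. Let $P$ be its law.

The outside coordinates are functions of the past on $U$ and of independent noise, so they carry no further information about $X_U$. The drift of $P$ on $U$ is thus $m^U(t,y_{t,U})$. The density of $P$ is the product of $\mathbb E\exp(X_U\cdot y_{T,U}-T|X_U|^2/2)$ and the factors in the density of $Q$ that are indexed by $V\setminus U$. Hence $P$ is admissible. Since $u\subset U$, we again have $H(\pi^u\,|\,\widehat\pi^u)\le H_T(u)$.

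There are three kinds of coordinates.

- If $j\notin U$, the two drifts agree, and $\delta_j=0$.
- If $\mathcal N_r(j)\subset U$, then $f_{k,j}$ depends only on $y_U$. The proof of Lemma 2.4, applied to $X_U$, gives $\delta_j\le\varepsilon_U^2+4\Lambda^2/N$.
- Any other $j\in U$ lies outside $\mathcal N_{L+rs}(u)$. For $t\in[t_k,t_{k+1})$, Jensen's inequality and (2.3) show that $m_j^U(t,Y_{t,U})-Y_{t_k,j}/(1+t_k)$ has $L^2$ norm at most $(1+t_k)^{-1/2}$. Thus $e_j(t)\le(1+B)^2/(1+t_k)$, and $\delta_j\le(1+B)^2N\kappa\le2(1+B)^2\Lambda$.

Bound the total weight of the second kind by (3.2), and that of the third kind by (3.1). ∎

## 4. Proofs in the nonlocal case

### 4.1. Smooth networks, Theorem 1.5

Let $R'>R$. For each $k,i$, choose a decomposition with $A_{k,i}+\sum_w|w|a_{k,i,w}\le R'$. Then
$$\sum_jK_k(i,j)=A_{k,i}\sum_w|w|a_{k,i,w}\le R'^2/4 .$$
Lemma 3.1 with $\rho=0$ gives $\sum_j\omega_j(u)\le|u|e^{R'^2\Lambda}$. Apply Theorem 1.4 and let $R'\downarrow R$. This proves the first assertion.

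For the second, we show that smooth functions act on the norm $\|\cdot\|_*$ with constants independent of $n$. We allow complex-valued functions, which does not change the norm of a real function. Since $\sup|F|\le\|F\|_*\le(1+n)\sup|F|$, the bounded measurable functions form a Banach space under this norm.

**Lemma 4.1.** *If $G$ is real, $R\ge1$ and $\|G\|_*<R$, then $\|e^{\mathrm iG}\|_*\le4R^2$.*

*Proof.* Choose a real decomposition of $G$ whose bounds $a_w$ satisfy $\sum_w(1+|w|)a_w\le R$. Define a probability measure $\nu$ on subsets by $\nu(w)=a_w/R$ for $w\ne\emptyset$, with the remaining mass on $\emptyset$. After rescaling the summands, we have
$$G=\sum_w\nu(w)G_w(y_w),\qquad|G_w|\le R,\qquad\sum_w\nu(w)|w|\le1.$$

Let $J$ be Poisson with mean $R^2$. Independently, let $w_1,w_2,\dots$ be independent samples from $\nu$. Then
$$e^{\mathrm iG}=\mathbb E\prod_{l=1}^J\Big(1+\frac{\mathrm iG_{w_l}}{R^2}\Big).$$
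The product depends only on the coordinates in $w_1\cup\dots\cup w_J$. Its modulus is at most $q^J$, where $q=(1+R^{-2})^{1/2}$. Grouping the outcomes according to this union gives
$$\|e^{\mathrm iG}\|_*\le\mathbb E\big[q^J(1+J)\big]=e^{R^2(q-1)}(1+R^2q)\le e^{1/2}(1+\sqrt2R^2)\le4R^2 .$$
∎

**Lemma 4.2.** *Let $\varphi\in C^\infty(\mathbb R^p)$. If $G_1,\dots,G_p$ are real and $\|G_l\|_*\le R$ for each $l$, then $\|\varphi(G_1,\dots,G_p)\|_*\le C(\varphi,R)$.*

*Proof.* The vector $G=(G_l)$ takes values in $[-R,R]^p$, so we may assume that $\varphi$ has compact support. Then $\varphi(G)=\int\widehat\varphi(\xi)e^{\mathrm i\xi\cdot G}d\xi$ with $\widehat\varphi$ rapidly decreasing. Since $\|\xi\cdot G\|_*<1+R|\xi|_1$, Lemma 4.1 bounds the norm of this integral by
$$4\int|\widehat\varphi(\xi)|\,(1+R|\xi|_1)^2\,d\xi .$$
∎

Each component of $z_i^{(0)}$ has norm at most $b(1+b)$. Suppose the components of the states at layer $l$ have norm bounded independently of $i$, $k$ and $n$. Lemma 4.2 gives such a bound for each $\psi_l(z_i^{(l)},z_j^{(l)},\theta_l(i,j))$, where we regard the entries of $\theta_l(i,j)$ as constant functions.

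By the triangle inequality, the sum in (1.7) increases this bound by a factor of at most $b$. A second application of Lemma 4.2 handles $\varphi_l$. Induction over the layers finishes the proof. ∎

### 4.2. The Ising model, Theorem 1.6

We use two published results.

- For a ferromagnetic Ising model on a finite graph, consider the difference between the magnetizations at a vertex under the all-plus and all-minus boundary conditions. This difference is largest when the external field vanishes [7].
- For $\beta<\beta_c(D)$ and zero field, the magnetization at the center of $[-s,s]^D$ with plus boundary condition is at most $Ce^{-cs}$ [8].

Here and below, constants depend only on $\beta$ and $D$.

Since $X_j^2=1$, the function $m_i(t,y)$ is the magnetization at $i$ after $y$ is added to the external field. It does not depend on $t$, and we write it as $m_i(y)$.

Suppose $y$ and $y'$ agree on $\mathcal N_s(i)$. Condition on the spins outside this set. By monotonicity in the boundary condition, both $m_i(y)$ and $m_i(y')$ lie between the magnetizations with minus and plus boundary conditions. The two results above, together with Griffiths' inequality to pass from $\mathcal N_s(i)$ to the full cube, give
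$$|m_i(y)-m_i(y')|\le Ce^{-cs}.$$

Put $m_i^{(s)}(y)=m_i(y\mathbf 1_{\mathcal N_s(i)})$ and $m_i^{(-1)}=0$. Take $g_{k,i}=0$ and use the finite decomposition
$$F_{k,i}=\sqrt{1+t_k}\sum_{s\ge0}\big(m_i^{(s)}-m_i^{(s-1)}\big).$$
The term with index $s$ depends only on the coordinates in $\mathcal N_s(i)$, and it is bounded by $C\sqrt{1+T}\,e^{-cs}$. Therefore
$$K_k(i,j)\le CTe^{-c\operatorname{dist}(i,j)}.$$
Lemma 3.1 applies with $\rho=\frac c2\operatorname{dist}$ and $M=CT$. As in (3.2), it gives $\sum_j\omega_j(u)\le2|\mathcal N_{CT\Lambda}(u)|$. Since $\varepsilon=0$, the claim follows from Theorem 1.4. ∎

## 5. Proof of Theorem 1.3

We construct a denoiser that is zero except for a rare false alarm, which then spreads. A block of order $r^D$ pixels signals its neighbors by imprinting a faint periodic pattern on its values. This takes time of order $r^{-D}\log r$, so the alarm travels a distance of order $r^{D+1}/\log r$ in unit time. All asymptotics below are as $r\to\infty$.

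### 5.1. The construction

Put
$$p=\lfloor r/2\rfloor^D,\qquad\eta^2=\frac{C_0\log r}{p},\qquad G=\lfloor\eta^{-2}\rfloor,$$
where $C_0\ge1$ will be chosen depending only on $D$. Let $V$ be a cube made of $G^D$ cubic blocks of side $\lfloor r/2\rfloor$, so that each block has $p$ pixels. Call two blocks *adjacent* if their indices differ by at most one in the sup norm; this includes equal blocks. Pixels in adjacent blocks are within distance $r$ of each other.

Define $\theta$ by $\mathbb P(Z\ge\theta)=G^{-D}$ for a standard Gaussian $Z$. Then $\theta\to\infty$ and $\theta^2=O(\log r)$, so $\theta\eta\to0$. For a block $b$ and $l=1,2$, put
$$\xi^b(y)=\frac1{\sqrt p}\sum_{i\in b}y_i,\qquad z_l^b(y)=\frac1p\sum_{i\in b}e^{\mathrm ily_i/\eta}.$$
Declare $b$ to be *on* at step $k$ if $t_k\ge1$ and at least one of the following holds:

- (a) $t_k\le1+\eta^2$ and $\xi^b(y)\ge\theta$;
- (b) $\operatorname{Re}z_1^{b'}(y)\ge\eta/20$ for some block $b'$ adjacent to $b$.

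For $i\in b$, set
$$f_{k,i}(y)=\mathbf 1\{b\text{ is on}\}\,\frac{1-\sin(y_i/\eta)}2\in[0,1].$$
Then (A) holds with $g_{k,i}=0$ and $B=2$. We realize the sampler with $\sqrt{h_k}Z_k=W_{t_{k+1}}-W_{t_k}$. Since $X=0$, the true process at the grid times is the same recursion with zero drift.

### 5.2. Concentration of the block statistics

The estimates in this subsection apply to both recursions. Let $y_k$ denote the state and $f_{k,i}\in[0,1]$ the drift used at step $k$. Put $\gamma_k=h_k/\eta^2$, and note that $\max_k\gamma_k\to0$ by the choice of $N$.

Fix a block and abbreviate $z_l(k)=z_l^b(y_k)$. Taking the conditional expectation over $Z_k$ gives
$$z_l(k+1)=e^{-l^2\gamma_k/2}\big(z_l(k)+\Delta_l(k)\big)+M_l(k),$$
where
$$\Delta_l(k)=\frac1p\sum_{i\in b}e^{\mathrm ily_{k,i}/\eta}\big(e^{\mathrm il\eta\gamma_kf_{k,i}}-1\big),\qquad|\Delta_l(k)|\le l\eta\gamma_k .$$
Given the past, the real and imaginary parts of $M_l(k)$ are centered functions of $Z_k$ with Lipschitz constant $l\sqrt{\gamma_k/p}$. By Gaussian concentration, they are conditionally subgaussian with variance proxy $l^2\gamma_k/p$.

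Unrolling the recursion,
$$z_l(k)=e^{-l^2t_k/2\eta^2}+\sum_{j<k}e^{-l^2(t_k-t_j)/2\eta^2}\Delta_l(j)+R_l(k), \tag{5.1}$$
where $R_l(k)=\sum_{j<k}e^{-l^2(t_k-t_{j+1})/2\eta^2}M_l(j)$. We compare these sums with integrals. The middle term in (5.1) has modulus at most $2\eta$. For large $r$, the real and imaginary parts of $R_l(k)$ are subgaussian with variance proxy $2/p$.

Let $\mathcal E$ be the event that $|R_l(k)|\le\eta/100$ for all blocks, all $k$, and $l=1,2$. If $C_0$ is large enough, a union bound gives
$$\mathbb P(\mathcal E^c)\le8NG^D\exp(-p\eta^2/160000)\le r^{-D(D+1)}.$$
For $t_k\ge1$ and large $r$, the first term in (5.1) is at most $\eta/100$. Thus, on $\mathcal E$,
$$|z_l(k)|\le3\eta\qquad\text{whenever }t_k\ge1. \tag{5.2}$$

### 5.3. The loss is small

For the true process, $\Delta_l=0$. On $\mathcal E$ we then have $|z_1(k)|\le\eta/50$ for $t_k\ge1$, so rule (b) is never triggered.

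At each step, rule (a) is triggered in a given block with probability at most $\mathbb P(\sqrt{1+\eta^2}\,Z\ge\theta)$. This is at most $2G^{-D}$ for large $r$, because $\theta\eta\to0$. The steps at which (a) is available have total length at most $2\eta^2$. Since $m=0$,
$$\varepsilon^2\le4\eta^2G^{-D}+3r^{-D(D+1)}\le C\,\frac{(\log r)^{D+1}}{r^{D(D+1)}}.$$
The term $4\Lambda^2/N$ satisfies a bound of the same form.

### 5.4. The alarm spreads

We now turn to the sampler. The processes $\xi^b(W_t)$ are independent standard Brownian motions. Each stays above $\theta$ throughout $[1,1+\eta^2]$ with probability at least
$$\mathbb P(Z\ge\theta+1/\theta)\;\mathbb P(\eta|Z|\le1/\theta)=(e^{-1}+o(1))\,G^{-D}\ge G^{-D}/4 .$$
Since $1-e^{-1/4}>1/5$, with probability at least $1/5$ some block $b_0$ does so and $\mathcal E$ holds for the sampler. We work on this event. The drift is nonnegative, so $\widehat Y_k\ge W_{t_k}$ coordinatewise. Hence $b_0$ is on at every step with $t_k\in[1,1+\eta^2]$.

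If a block is off at step $j$, then $\Delta_1(j)=0$. If it is on, the inequality $\cos(x+a)-\cos x\ge-a\sin x-a^2/2$ and (5.2) give
$$\operatorname{Re}\Delta_1(j)\ge\frac{\eta\gamma_j}2\Big(\frac{1-\operatorname{Re}z_2(j)}2-\operatorname{Im}z_1(j)-\eta\gamma_j\Big)\ge\frac{\eta\gamma_j}5 .$$
Suppose a block is on at every step $j$ with $t_j\in[t_k-\eta^2,t_k)$. Then (5.1) yields
$$\operatorname{Re}z_1(k)\ge\frac\eta5\,e^{-1/2}(1-o(1))-\frac\eta{100}\ge\frac\eta{20}.$$
By rule (b), this block and all blocks adjacent to it are on at step $k$.

Induction on $k$ shows that $b_0$ is on at every step with $t_k\ge1$. Induction on $s$ then shows that a block at index distance $s$ from $b_0$ is on at every step with $t_k\ge1+s\eta^2$. Since $s<G\le\eta^{-2}$, all blocks are on whenever $t_k\ge2$.

### 5.5. Every marginal is wrong

On the event just considered, the average drift in each block is $(1-\operatorname{Im}z_1(k))/2\ge2/5$ at every step with $t_k\ge2$. These steps have total length $1-o(1)$. Hence the block average of
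$$S_i=\widehat Y_{N,i}-W_{T,i}$$
is at least $1/3$ on this event. We always have $0\le S_i\le3$, and the construction is invariant under permutations within a block. It follows that $\mathbb ES_i\ge1/15$ for every $i$.

Choose an absolute constant $a$ with $3\,\mathbb P(|W_{T,i}|>a)\le1/30$, and let $\varphi$ be the projection of $\mathbb R$ onto $[-a,a+3]$. Since $\varphi$ is nondecreasing,
$$\mathbb E\varphi(\widehat Y_{N,i})-\mathbb E\varphi(W_{T,i})\ge\mathbb E\big[S_i\mathbf 1\{|W_{T,i}|\le a\}\big]\ge\frac1{30}.$$
The total variation distance between $\pi^{\{i\}}$ and $\widehat\pi^{\{i\}}$ is therefore at least $1/(30(2a+3))$. Pinsker's inequality gives the required lower bound on the relative entropy. ∎

## References

[1] A. Aghapour, E. Bayraktar and Z. Zhang, *Entropy-based dimension-free convergence and loss-adaptive schedules for diffusion models*, arXiv:2601.21943.

[2] J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis, *Nearly d-linear convergence bounds for diffusion models via stochastic localization*, ICLR, 2024.

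[3] A. Beskos, O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead, *Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes*, J. R. Stat. Soc. Ser. B 68 (2006).

[4] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang, *Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions*, ICLR, 2023.

[5] Y. Chen, X. Cheng, J. Niles-Weed and J. Weare, *Convergence of unadjusted Langevin in high dimensions: delocalization of bias*, arXiv:2408.13115.

[6] Y. Chen, X. Cheng, J. Niles-Weed and J. Weare, *Delocalization of bias in unadjusted Hamiltonian Monte Carlo and underdamped Langevin*, arXiv:2607.15208.

[7] J. Ding, J. Song and R. Sun, *A new correlation inequality for Ising models with external fields*, Probab. Theory Related Fields 186 (2023).

[8] H. Duminil-Copin, A. Raoufi and V. Tassion, *Sharp phase transition for random-cluster and Potts models via decision trees*, Ann. of Math. 189 (2019).

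[9] A. El Alaoui and A. Montanari, *An information-theoretic view of stochastic localization*, IEEE Trans. Inform. Theory 68 (2022).

[10] G. A. Gottwald, S. Liu, Y. Marzouk, S. Reich and X. T. Tong, *Localized diffusion models*, arXiv:2505.04417.

[11] J. Ho, A. Jain and P. Abbeel, *Denoising diffusion probabilistic models*, NeurIPS, 2020.

[12] B. Huang, R. Li and A. Montanari, *Point-to-set correlations and masked diffusions*, arXiv:2612.06473.

[13] M. Kamb and S. Ganguli, *An analytic theory of creativity in convolutional diffusion models*, ICML, 2025.

[14] T. Karras, M. Aittala, T. Aila and S. Laine, *Elucidating the design space of diffusion-based generative models*, NeurIPS, 2022.

[15] D. Lacker, *Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions*, Probab. Math. Phys. 4 (2023).

[16] D. Lacker, L. C. Yeung and F. Zhou, *Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation*, arXiv:2409.08882.

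[17] D. Lacker and F. Zhou, *A hierarchical entropy method for the delocalization of bias in high-dimensional Langevin Monte Carlo*, arXiv preprint, 2025.

[18] G. Li and Y. Yan, *O(d/T) convergence theory for diffusion probabilistic models under minimal assumptions*, ICLR, 2025.

[19] E. H. Lieb and D. W. Robinson, *The finite group velocity of quantum spin systems*, Comm. Math. Phys. 28 (1972).

[20] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[21] A. Montanari, *Sampling, diffusions, and stochastic localization*, arXiv:2305.10690.

[22] P. Potaptchik, I. Azangulov and G. Deligiannidis, *Linear convergence of diffusion models under the manifold hypothesis*, arXiv:2410.09046.

[23] W. Xi, *When do local score models extrapolate across size? A diagnostic theory and benchmark*, arXiv:2606.09705.
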